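\documentclass[runningheads]{llncs}

\usepackage[UKenglish]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}

\newcommand{\PTime}{\textup{\textsc{PTime}}}
\newcommand{\LogCFL}{\textup{\textsc{LogCFL}}}
\newcommand{\NCone}{\ensuremath{\mathrm{NC}^1}}
\newcommand{\Trans}[1]{\textup{\textsc{Trans}}_{\mathsf{#1}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\tru}{\mathsf{t}}
\newcommand{\fal}{\mathsf{f}}

\begin{document}

\title{Recovering Explanations from Proof Trees\\
  Can Be PTime-Hard: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recovering Explanations from Proof Trees Can Be PTime-Hard}
\authorrunning{}
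\institute{}
\maketitle

\begin{abstract}
  When a Datalog program has been rewritten, a proof that uses the new rules
  has to be translated back before it can serve as an explanation. Ivliev,
  Krötzsch, and Marx showed that, for suitable fixed pairs of programs, this
  task is \PTime-hard if the given proof is a directed acyclic graph, and
  \LogCFL-hard if it is a tree. We obtain both theorems from one short,
  self-contained argument with five rule schemata. It gives a fixed pair of
  equivalent programs for which the task is \PTime-hard under \NCone{}
  reductions already on trees. This also closes the gap to the polynomial
  upper bound, which they left open.

  \keywords{Datalog \and Proof transformations \and Trellis automata}
\end{abstract}

\section{Introduction}

A Datalog reasoner can justify its conclusions by proof trees. If it has
optimised the program beforehand, however, these trees mention rules that the
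user never wrote. Ivliev, Krötzsch, and Marx~\cite{IKM26} therefore ask how
hard it is to turn a proof over a program $\Pi_1$ into a proof of the same
fact over a program $\Pi_2$ that contains $\Pi_1$. Polynomial time suffices
for every fixed pair of programs. Their main complexity results are two lower
bounds, each for a particular pair: \PTime-hardness if the input proof may
share subproofs, and \LogCFL-hardness if it must be a
tree~\cite[Theorems~1 and~2]{IKM26}.

The bound for trees is the demanding one, and we know of no proof other than
theirs. There, $\Pi_1$ checks that the database contains a path spelling a
word, $\Pi_2$ parses this word with a context-free grammar, and the last rule
applied tells whether parsing succeeded. For containment, $\Pi_2$ must reach
its goal also on words that have \emph{no} parse. It thus has to refute every
production and every split of the word without using negation. This takes
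fourteen of the twenty rule schemata and most of the correctness proof. The
argument further relies on a \LogCFL-complete context-free language and on
quadratic Greibach normal form.

We keep their plan of checking a path in $\Pi_1$ and reading the answer from
the last rule of $\Pi_2$, but replace the grammar by a recurrence that gives
\emph{every} word exactly one value. Containment holds because the value
exists, and the last rule is forced because it is unique. Nothing has to be
refuted. The next example shows the programs in full.

\begin{example}\label{ex:programs}
  Let $\circ$ be a binary operation, not necessarily associative, on a finite
  set $A$. The \emph{value} of a non-empty word over $A$ is given by
  $\val(a) := a$ and
  \begin{equation}\label{eq:val}
    \val(a_1 \dotsb a_\ell) :=
    \val(a_1 \dotsb a_{\ell-1}) \circ \val(a_2 \dotsb a_\ell)
    \qquad (\ell \geq 2).
  \end{equation}
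  The programs below have input predicates $e_a$ for $a \in A$, read as edges
  labelled by $a$, and output predicate $r$. Each schema stands for its
  instances with $a, b, \sigma, \tau \in A$.

  \medskip\noindent
  \begin{minipage}[t]{0.43\textwidth}
    \textbf{Program $\Pi_1$:}
    \begin{align}
      r(x,y) &\leftarrow e_a(x,y) \label{r:base}\\
      r(x,y) &\leftarrow r(x,z), e_a(z,y) \label{r:step}
    \end{align}
  \end{minipage}\hfill
  \begin{minipage}[t]{0.53\textwidth}
    \textbf{Program $\Pi_2$:}
    \begin{align}
      v_a(x,y) &\leftarrow e_a(x,y) \label{v:base}\\
      v_{a \circ b}(x,y) &\leftarrow v_a(x,y'), e_\sigma(y',y), \notag\\
        &\phantom{{}\leftarrow{}} e_\tau(x,x'), v_b(x',y) \label{v:step}\\
      r(x,y) &\leftarrow v_a(x,y) \label{v:out}
    \end{align}
  \end{minipage}

  \medskip\noindent
  Each program computes reachability, but $\Pi_2$ evaluates~\eqref{eq:val}
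  along the way and discards the result in its final step.
  Figure~\ref{fig:proofs} illustrates this for the word $\tru\tru\fal$, where
  $\circ$ is \textsc{nand} on the truth values $A = \{\tru, \fal\}$.
\end{example}

\begin{figure}[t]
\centering
\tikzset{nd/.style={draw, rounded corners, font=\footnotesize, inner sep=3pt},
         ed/.style={fill=gray!15}}
\begin{tikzpicture}[>=Stealth]
  \node[nd,ed] (e1) at (0,0) {$e_\tru(0,1)$};
  \node[nd]    (r1) at (0,1) {$r(0,1)$};
  \node[nd,ed] (e2) at (1.8,1) {$e_\tru(1,2)$};
  \node[nd]    (r2) at (0.9,2) {$r(0,2)$};
  \node[nd,ed] (e3) at (2.7,2) {$e_\fal(2,3)$};
  \node[nd]    (r3) at (1.8,3) {$r(0,3)$};
  \foreach \x/\y in {e1/r1, r1/r2, e2/r2, r2/r3, e3/r3}
    \draw[->] (\x) -- (\y);
\end{tikzpicture}\hfil
\begin{tikzpicture}[>=Stealth]
  \node[nd] (v01) at (0,0) {$v_\tru(0,1)$};
  \node[nd] (v12) at (1.8,0) {$v_\tru(1,2)$};
  \node[nd] (v23) at (3.6,0) {$v_\fal(2,3)$};
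  \node[nd] (v02) at (0.9,1) {$v_\fal(0,2)$};
  \node[nd] (v13) at (2.7,1) {$v_\tru(1,3)$};
  \node[nd] (v03) at (1.8,2) {$v_\tru(0,3)$};
  \node[nd] (r)   at (1.8,3) {$r(0,3)$};
  \foreach \x/\y in {v01/v02, v12/v02, v12/v13, v23/v13,
                     v02/v03, v13/v03, v03/r}
    \draw[->] (\x) -- (\y);
\end{tikzpicture}
\caption{Two derivations of $r(0,3)$ in Example~\ref{ex:programs}: a tree over
  $\Pi_1$ (left), and a DAG over $\Pi_2$, drawn without its input facts
  (right)}
\label{fig:proofs}
\end{figure}

The ingredients come from automata theory. Recurrence~\eqref{eq:val} describes
a \emph{trellis automaton}~\cite{CGS84}, and rules~\eqref{v:base}
and~\eqref{v:step} are a Datalog version of Okhotin's translation of these
automata into linear conjunctive grammars~\cite{Okh04}. Ibarra and
Kim~\cite{IK84} showed that a trellis automaton can accept a \PTime-complete
language, and Okhotin~\cite{Okh09} achieved this with eleven states. We prove
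the form of this fact that we need directly, by the classical simulation of
Turing machines with cellular automata~\cite{Smi71}.

Our contribution is to apply these ideas to proof transformation. For a
suitable operation $\circ$, the programs of Example~\ref{ex:programs} make the
problem \PTime-hard on trees (Section~\ref{sec:complexity}). This implies both
lower bounds of~\cite{IKM26}, and settles the question raised there of whether
the gap between \LogCFL{} and \PTime{} can be closed.

\section{Preliminaries}

We work with the definitions of~\cite{IKM26}, restated as far as we need them.

\subsubsection{Syntax}
An \emph{atom} is a predicate applied to constants and variables, and a
\emph{fact} is an atom without variables. A \emph{rule}
$H \leftarrow B_1, \dotsc, B_k$ has a \emph{head} atom $H$, all of whose
variables occur among its \emph{body} atoms $B_i$. A \emph{program} is a
finite set of rules with designated \emph{input} and \emph{output} predicates,
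where no head uses an input predicate. An \emph{input database} is a possibly
infinite set of facts over the input predicates. We assume that the natural
numbers are available as constants.

\subsubsection{Semantics and Proofs}
A \emph{proof tree} for a fact $f$ over a program $\Pi$ and an input database
$\D$ is a finite ordered tree whose nodes carry facts, with $f$ at the root.
Each node is either an \emph{input leaf}, whose fact is in $\D$, or is labelled
by a rule of $\Pi$. In the latter case, some substitution of constants for
variables must turn the head into the fact of the node, and the body into the
list of facts of its children. We say that $\Pi$ \emph{derives} $f$ from $\D$
if such a tree exists. A \emph{proof DAG} is defined likewise on a rooted
directed acyclic graph. Copying shared nodes turns it into a tree, so all of
its facts are derivable. The facts at the input leaves of a proof $T$ form its
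\emph{leaf database} $\D_T$.

\subsubsection{Containment}
For programs with the same input and output predicates,
$\Pi_1 \sqsubseteq \Pi_2$ means that, from every input database, $\Pi_2$
derives all output facts that $\Pi_1$ derives. Containment in both directions
is called \emph{equivalence} and written $\Pi_1 \equiv \Pi_2$.

\section{Complexity of Proof Transformations}\label{sec:complexity}

After stating the problem, we choose the operation $\circ$ and show that the
resulting programs have the required properties.

\subsection{The Transformation Problem}

Every fixed pair $\Pi_1 \sqsubseteq \Pi_2$ and encoding
$\mathsf{enc} \in \{\mathsf{Tree}, \mathsf{DAG}\}$ determine a search
problem~\cite[Section~4.1]{IKM26}.

\smallskip\noindent
\fbox{\parbox{0.96\textwidth}{%
  \textbf{Problem:} $\Trans{enc}(\Pi_1, \Pi_2)$

  \textbf{Input:} A proof $T$ of an output fact $f$ over $\Pi_1$, which is a
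  tree or a DAG according to $\mathsf{enc}$.

  \textbf{Output:} Any proof DAG for $f$ over $\Pi_2$ and $\D_T$.}}
\smallskip

Proofs are written as adjacency lists, with nodes and constants in binary and
one symbol for each of the finitely many predicates and rules. An \NCone{}
\emph{reduction} from a language $L \subseteq \{0,1\}^*$ to this problem
consists of two functions $g$ and $h$ in logspace-uniform \NCone. For every
word $u$, the value $g(u)$ must be a valid input, and \emph{every} valid output
$G$ for it must satisfy $h(G) = 1$ iff $u \in L$. The problem is \emph{hard}
for a class if all languages in the class have such a reduction.

\subsection{Complexity Results}

We first show that one fixed operation decides every language in \PTime, once
the input has been padded.

\begin{lemma}\label{lem:operation}
  There are a finite set $A \supseteq \{0,1\}$, a binary operation $\circ$ on
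  $A$, and an element $\top \in A$ with the following property. For every
  $L \subseteq \{0,1\}^*$ in \PTime, there are words
  $\alpha_n, \beta_n \in A^+$, computable from $1^n$ in logarithmic space, such
  that every $u \in \{0,1\}^n$ satisfies
  \[ u \in L \quad\text{iff}\quad \val(\alpha_n u \beta_n) = \top. \]
\end{lemma}

\begin{proof}
  Let $M$ be a deterministic single-tape Turing machine that, on input
  $z = \code(N) \# u \# 1^s$, simulates the deterministic machine $N$ on $u$
  for $s$ steps and reports whether it has accepted. This is the usual clocked
  universal machine, and it runs in polynomial time
  (cf.~\cite[Chapter~4]{GHR95}). Let $Q$ be its set of states and $\Sigma$ its
  tape alphabet, with blank $\square$. The tape is indexed by $\mathbb{Z}$.
  Initially, $z$ occupies cells $1, \dotsc, |z|$, and $M$ scans cell $0$ in
  state $q_0$. By marking this cell and returning to it, we can arrange that
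  $M$ eventually stays on a blank cell $0$ forever, in state $\mathsf{yes}$ or
  $\mathsf{no}$ according to its answer. Let $p$ be a polynomial with natural
  coefficients and $p(k) \geq k$ such that this happens within $p(|z|)$ steps.

  Put $\Gamma := \Sigma \uplus (Q \times \Sigma)$, and let
  $\gamma^t_i \in \Gamma$ be the symbol in cell $i$ after $t$ steps, paired
  with the state if that cell is being scanned. As $M$ moves by at most one
  cell per step, there is a function $\delta \colon \Gamma^3 \to \Gamma$,
  depending only on $M$, with
  $\gamma^{t+1}_i = \delta(\gamma^t_{i-1}, \gamma^t_i, \gamma^t_{i+1})$. We
  split $\delta$ into two binary steps. On $A := \Gamma \uplus \Gamma^2$, set
  \[
    a \circ b := \tuple{a,b}
    \qquad\text{and}\qquad
    \tuple{a,b} \circ \tuple{b,c} := \delta(a,b,c)
    \qquad (a,b,c \in \Gamma),
  \]
  and let all other products be $\square$. Then
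  \begin{equation}\label{eq:cone}
    \val(\gamma^0_{i-t} \dotsb \gamma^0_{i+t}) = \gamma^t_i
    \qquad\text{for all } i \in \mathbb{Z} \text{ and } t \geq 0.
  \end{equation}
  Indeed, this is trivial for $t = 0$. If it holds for $t$, then expanding two
  levels of~\eqref{eq:val} gives
  \[
    \val(\gamma^0_{i-t-1} \dotsb \gamma^0_{i+t+1})
    = (\gamma^t_{i-1} \circ \gamma^t_i) \circ (\gamma^t_i \circ \gamma^t_{i+1})
    = \gamma^{t+1}_i.
  \]

  Set $\top := \tuple{\mathsf{yes}, \square}$. Given a machine $N$ that decides
  $L$ within a polynomial number $s(n)$ of steps, take
  $z := \code(N) \# u \# 1^{s(n)}$ and $m := p(|z|)$. By~\eqref{eq:cone} with
  $i = 0$ and $t = m$, the word
  \[
    \underbrace{\square^m\, \tuple{q_0, \square}\, \code(N)\, \#}_{\alpha_n}
    \; u \;
    \underbrace{\#\, 1^{s(n)}\, \square^{m - |z|}}_{\beta_n}
  \]
  has value $\gamma^m_0$, which is $\top$ iff $u \in L$. The exponents are
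  fixed polynomials in $n$, so $\alpha_n$ and $\beta_n$ can be written in
  logarithmic space. \qed
\end{proof}

\begin{theorem}\label{thm:main}
  There are programs $\Pi_1 \equiv \Pi_2$, using only binary predicates, such
  that $\Trans{Tree}(\Pi_1, \Pi_2)$ is \PTime-hard under \NCone{} reductions.
\end{theorem}

\begin{proof}
  Take the programs of Example~\ref{ex:programs} for the operation of
  Lemma~\ref{lem:operation}.

  \smallskip\noindent\emph{Equivalence.}
  Let $\D$ be any input database. A \emph{walk} from $c_0$ to $c_\ell$ that
  spells $a_1 \dotsb a_\ell$ is a sequence of $\ell \geq 1$ facts
  $e_{a_1}(c_0, c_1), \dotsc, e_{a_\ell}(c_{\ell-1}, c_\ell)$ from $\D$, in
  which constants may repeat. Clearly, $\Pi_1$ derives $r(c,d)$ iff there is a
  walk from $c$ to $d$.

  If a walk from $c_0$ to $c_\ell$ spells $w$, then $\Pi_2$ derives
  $v_{\val(w)}(c_0, c_\ell)$. For $\ell = 1$, this is rule~\eqref{v:base}. For
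  $\ell \geq 2$, use induction on the walk without its last edge and on the
  walk without its first edge, and then apply rule~\eqref{v:step} with
  $\tuple{x, x', y', y} = \tuple{c_0, c_1, c_{\ell-1}, c_\ell}$. Conversely, if
  $\Pi_2$ derives some $v_a(c,d)$, then there is a walk from $c$ to $d$. This
  follows by induction on the proof, since the first two body atoms
  of~\eqref{v:step} extend a walk by one edge. By rule~\eqref{v:out}, the two
  programs therefore derive the same $r$-facts.

  \smallskip\noindent\emph{Uniqueness on paths.}
  For $w = a_1 \dotsb a_\ell \in A^+$, let
  $\D_w := \{ e_{a_i}(i-1, i) \mid 1 \leq i \leq \ell \}$. We claim that every
  fact $v_k(i,j)$ that $\Pi_2$ derives from $\D_w$ satisfies
  $0 \leq i < j \leq \ell$ and $k = \val(a_{i+1} \dotsb a_j)$, and again use
  induction on the proof. The case of rule~\eqref{v:base} is immediate. In
  rule~\eqref{v:step}, the edge atoms force $y' = j-1$ and $x' = i+1$, so the
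  other premises are $v_a(i, j-1)$ and $v_b(i+1, j)$ with $k = a \circ b$. The
  induction hypothesis yields $j - i \geq 2$ and
  \[
    k = \val(a_{i+1} \dotsb a_{j-1}) \circ \val(a_{i+2} \dotsb a_j)
      = \val(a_{i+1} \dotsb a_j).
  \]
  Consequently, the root of every proof DAG for $r(0,\ell)$ over $\Pi_2$ and
  $\D_w$ is labelled by the rule $r(x,y) \leftarrow v_{\val(w)}(x,y)$.

  \smallskip\noindent\emph{Reduction.}
  Let $T_w$ be the proof tree over $\Pi_1$ that obtains $r(0,1)$ from
  $e_{a_1}(0,1)$ by~\eqref{r:base}, and then $r(0,i)$ from $r(0,i-1)$ and
  $e_{a_i}(i-1,i)$ by~\eqref{r:step}, for $i = 2, \dotsc, \ell$. It has $2\ell$
  nodes and leaf database $\D_w$. Given $L \in \PTime$ and $u \in \{0,1\}^n$,
  set $g(u) := T_w$ for the word $w = \alpha_n u \beta_n$ of
  Lemma~\ref{lem:operation}. Let $h(G) := 1$ if the root of $G$ is labelled by
  $r(x,y) \leftarrow v_\top(x,y)$, and $h(G) := 0$ otherwise. For every valid
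  output $G$, we get $h(G) = 1$ iff $\val(w) = \top$ iff $u \in L$.

  The shape and the constants of $T_w$ depend only on $n$, and each predicate
  or rule symbol in it depends on at most one bit of $u$. With symbols coded by
  blocks of equal length, every bit of $g(u)$ is thus a constant, an input bit,
  or a negated input bit, and this wiring is computable from $1^n$ in
  logarithmic space. As $r$ occurs in no body of $\Pi_2$, only the root of $G$
  can carry a rule of form~\eqref{v:out}. So $h$ just tests whether one fixed
  symbol occurs in its input. Both functions are therefore in logspace-uniform
  \NCone. \qed
\end{proof}

Theorems~1 and~2 of~\cite{IKM26} follow at once, for one and the same pair of
programs.

\begin{corollary}
  There are programs $\Pi_1 \sqsubseteq \Pi_2$ such that, under \NCone{}
  reductions, $\Trans{DAG}(\Pi_1, \Pi_2)$ is \PTime-hard and
  $\Trans{Tree}(\Pi_1, \Pi_2)$ is \LogCFL-hard.
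\end{corollary}

\begin{proof}
  Use the reductions of Theorem~\ref{thm:main}. Every proof tree is a proof
  DAG, and $\LogCFL \subseteq \PTime$. \qed
\end{proof}

\section{Conclusions and Outlook}

Two programs for reachability in labelled graphs suffice to make proof
transformation \PTime-hard, even when the input is a left-linear tree. Since
polynomial time is enough for every fixed pair~\cite[Proposition~1]{IKM26},
the worst-case complexity is the same for both encodings. The hardness needs no
sharing in the input, because the overlapping subwords in~\eqref{eq:val} create
it in the output. In particular, unless logarithmic space equals \PTime, no
transformation language that can be evaluated in logarithmic space on trees
covers all pairs of equivalent programs.

Our programs have few schemata but many instances, as $A$ is built from a
universal machine, and the result says nothing about the cost of undoing any
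particular optimisation. It would be useful to know whether a rewriting used by
actual reasoners can produce a pair that is equally hard.

\subsubsection{Declaration of use of Generative AI.}
This paper was written by Claude (Anthropic).

\end{document}
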